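# Nonconvergence of the untruncated descent PRP conjugate gradient method with Armijo backtracking on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent PRP (DPRP) method of Yu and Guan gives sufficient descent under any line search. Li, Feng and Liu proved convergence of a truncated version under two modified line searches. We show that without such safeguards failure can be the rule, even on the easiest problems. Let the parameter of the method satisfy $t>1$. Use Armijo backtracking with a reduction factor at most $1/2$, a small Armijo constant, and sufficiently long random trial steps. Then, on every analytic strongly convex function with Lipschitz gradient, the iterates converge almost surely to a nonstationary point. The only exceptional starting points are those for which the problem is one-dimensional. For a fixed long trial step, a reduction factor close to one and a small Armijo constant, the method fails from almost every starting point on every strongly convex quadratic with more than $2\log_2\log(3\kappa)+C(t)$ distinct eigenvalues, where $\kappa$ is the condition number. In both settings, with sufficiently long trial steps, truncation restores convergence.

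**Mathematical subject classification:** Primary: 90C30; Secondary: 65K05.

**Key words:** DPRP method, sufficient descent property, Armijo line search, jamming, zero-one law.

## 1 Introduction

We are concerned with the minimization of a smooth function $f:R^n\to R$, whose gradient is denoted by $g$. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad d_0=-g_0, \tag{1.1}$$

where $g_k=g(x_k)$. With $y_k=g_{k+1}-g_k$, the Polak-Ribière-Polyak (PRP) method [1, 2] takes $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$.

With exact line searches this method converges on strongly convex functions [1]. Powell [3] found a nonconvex function on which it cycles. Gilbert and Nocedal [4] recovered convergence by truncating $\beta_k$ at zero, assuming Wolfe steps and sufficient descent. Hager and Zhang [5] then gave a formula for which sufficient descent is automatic. Under the Wolfe conditions their method needs no truncation on strongly convex functions, and they truncate it to handle nonconvex ones.

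Yu and Guan [6] introduced the analogous modification of the PRP formula,

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}-t\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{\|g_k\|^4},\qquad t>\frac14 , \tag{1.2}$$

called the DPRP method. Their convergence theorem assumes $\inf_k\alpha_k>0$. Li, Feng and Liu [7] dispensed with this assumption. They replaced $\beta_{k+1}$ by

$$\bar\beta_{k+1}=\max\Big\{\beta_{k+1},\ \frac{-1}{\|d_k\|\min\{\eta,\|g_k\|\}}\Big\},\qquad\eta>0, \tag{1.3}$$

and used either a strong Wolfe search with an absolute bound on $|g_{k+1}^Td_k|$, or a backtracking search that demands a decrease of order $\alpha_k^2\|d_k\|^4$. Their experiments favored $t=1.3$.

This leaves the question of whether (1.2) itself works with an ordinary line search, such as that of Armijo [8]. The results above suggest that it does, at least for strongly convex $f$. So do the positive results for the three-term PRP method [9], which has also been analyzed under the standard Armijo rule [10]. We prove the opposite, for $t>1$ and sufficiently long trial steps.

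* **Deterministic backtracking (Theorem 3.2).** Let the reduction factor be close to one and the Armijo constant small. On a strongly convex quadratic, the minimizer can be found only if $g_0$ involves at most $2\log_2\log(3\kappa)+C(t)$ distinct eigenvalues.
* **Random trial steps (Theorem 4.5).** Let the reduction factor be at most $1/2$ and the Armijo constant small. On an analytic strongly convex function with Lipschitz gradient, the minimizer is found with probability zero, unless the gradient is parallel to the first search line along all of that line. Corollary 4.6 gives a local version for nonconvex functions.
* **Truncation (Theorem 5.1).** With either line search, (1.3) gives convergence on strongly convex $C^2$ functions with Lipschitz gradient, almost surely in the random case.

The closest earlier result known to us is due to Dai and Yuan [11] (see also [12]). They constructed examples in which the directions of the conjugate descent method grow exponentially and the iterates tend to a nonstationary point. Jamming through long, slowly turning directions goes back to Powell's analysis of the Fletcher-Reeves method [13]. The counterexamples in [3], and those for quasi-Newton and related methods in [14, 15], build a function around a prescribed orbit. Here the function and the starting point are given, and we show that the method finds its own way into a jam.

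Section 2 states the algorithm and some basic estimates. Sections 3 and 4 treat deterministic and random trial steps, and Section 5 treats the truncated method.

## 2 Algorithm

Throughout, $t>1$, $\rho\in(0,1)$, $\delta\in(0,1/2)$ and $\Omega=2(1-\delta)$.

**Algorithm 2.1.** (DPRP with Armijo backtracking)

**Step 0.** Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Choose a trial step $\tau_k>0$. Let $\alpha_k$ be the largest $\alpha\in\{\tau_k,\tau_k\rho,\tau_k\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{2.1}$$

**Step 3.** Compute $x_{k+1}$ and $d_{k+1}$ from (1.1) and (1.2). Increase $k$ by one and return to Step 1.

We use the notation

$$a_k=-g_k^Td_k,\quad r_k=\frac{a_k}{\|g_k\|^2},\quad \theta_k=\frac{g_{k+1}^Td_k}{a_k},\quad h_k=\frac{a_k}{\|d_k\|},\quad c_k=\frac{h_k}{\|g_k\|},\quad S_k=r_kc_k^2 .$$

Then

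$$\beta_{k+1}\|g_k\|^2=g_{k+1}^Ty_k-t\theta_kr_k\|y_k\|^2,\qquad a_{k+1}=\|g_{k+1}\|^2-\beta_{k+1}\theta_ka_k. \tag{2.2}$$

Completing the square gives the sufficient descent property of [6], namely $r_{k+1}\ge1-1/(4t)\ge3/4$. It also holds when (1.3) is used [7, Lemma 2.1].

Let $\sigma=\sigma(t)$ be the smallest number in $[1/2,1)$ such that

$$t\sigma^2\ge1,\qquad t\sigma^4\ge7(1-\sigma^2). \tag{2.3}$$

It exists for every $t>1$, and $\sigma(1.3)<0.93$.

**Assumption 2.2.** *The function $f$ is $C^2$ and $\mu I\preceq\nabla^2f\preceq LI$ on $R^n$, where $\mu>0$. The trial steps satisfy $\tau_k\ge3/\mu$.*

Write $x^*$ for the minimizer. The positive solutions of (2.1) form an interval $(0,\hat\alpha_k]$, and we put

$$\omega_k=\Omega\,\alpha_k/\hat\alpha_k.$$

For a quadratic, $\omega_k=1+\theta_k$ is the ratio of $\alpha_k$ to the exact step. The letter $C$ denotes positive constants independent of $k$, which may change from line to line.

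**Lemma 2.3.** *Let Assumption 2.2 hold, and apply Step 2 to any directions with $r_k\ge3/4$.*

(i) *We have $\tau_k>\hat\alpha_k$ and $\omega_k\in(\rho\Omega,\Omega]$. As a function of $\omega_k$, the number $\theta_k$ has derivative at least $\mu/L$.*

(ii) *Both $\hat\alpha_k\|d_k\|$ and $\|y_k\|$ lie in $[h_k/C,Ch_k]$. Moreover $|\theta_k|\le C$, $\|g_{k+1}\|\le C\|g_k\|$ and $\|g_k\|\le\frac43\|d_k\|$.*

(iii) *In an infinite run $h_k\to0$, and uniformly in the value of $\omega_k$,*
$$\hat\alpha_k=\frac{(\Omega+o(1))\,a_k}{d_k^T\nabla^2f(x_k)d_k},\qquad\theta_k=\omega_k-1+o(1).$$

**Proof.** The second derivative of $\alpha\mapsto f(x_k+\alpha d_k)$ lies between $\mu\|d_k\|^2$ and $L\|d_k\|^2$. Hence

$$\Omega h_k/L\le\hat\alpha_k\|d_k\|\le\Omega h_k/\mu .$$

Since $h_k/\|d_k\|\le1/r_k\le4/3$, we get $\hat\alpha_k<3/\mu$. Parts (i) and (ii) follow from these bounds, the bounds on $\nabla^2 f$, and $h_k\le\|g_k\|$.

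By (2.1), $f(x_k)-f(x_{k+1})\ge h_k^2/C$, so $h_k\to0$. The segments $[x_k,x_k+\hat\alpha_kd_k]$ therefore lie in a compact set and have lengths tending to zero. Uniform continuity of $\nabla^2f$ on that set gives (iii). □

By (i), the accepted steps also satisfy the weak Wolfe conditions for a suitable curvature constant. By (ii) and (2.2),

$$\beta_{k+1}=O(c_k)-\Lambda_k\theta_kS_k,\qquad 1/C\le\Lambda_k\le C. \tag{2.4}$$

## 3 Nonconvergence of Algorithm 2.1 on quadratic functions

In this section $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite with condition number $\kappa$. Here the constants $C$ depend **only on $t$**. Let $\gamma_k=a_k/(d_k^TAd_k)$ be the exact step, so that $\alpha_k=\omega_k\gamma_k$. Put

$$p_k=(-1)^kg_k,\qquad e_k=(-1)^{k+1}d_k,\qquad b_k=-\beta_k,\qquad w_k=p_k+p_{k+1}=\alpha_kAe_k .$$

In a single step we drop the index $k$, write $+$ for $k+1$, and set $b=b_{k+1}$. Then $a=p^Te$ and $w^Te=\omega a$, and (1.1) and (2.2) become

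$$e_+=p_++be,\qquad b\|p\|^2=t\theta r\|w\|^2-p_+^Tw,\qquad r_+=1+\frac{b\theta a}{\|p_+\|^2}. \tag{3.1}$$

With $E=e^TAe$, define

$$q=\frac{p^TAe}{E}=\frac{p^Tw}{\omega a},\qquad\chi=\frac{w^TAe}{E}=\frac{\|w\|^2}{\omega a},\qquad\nu=\chi-q=\frac{p_+^Tw}{\omega a}.$$

Since $e^TAe_+=(\nu+b)E$, the Cauchy-Schwarz inequality gives $E_+\ge(\nu+b)^2E$. Thus, if $b>0$ and $\nu+b>0$,

$$q_+=1-\frac{b\,e^TAe_+}{E_+}\ge\frac{\nu}{\nu+b},\qquad\frac{2b\gamma_+}{\alpha}\le\frac{2b\,a_+}{\omega a(\nu+b)^2}. \tag{3.2}$$

We call a pair $(p,e)$ with $p\neq0$ *aligned* if

$$e\ge0,\qquad e\ge p,\qquad r\ge1,\qquad q\ge\frac{\sigma}{(1+\sigma)r-1}, \tag{3.3}$$

where the first two inequalities hold componentwise in some orthonormal eigenbasis of $A$. If $d_k=-g_k\ne0$, the pair is aligned, after a suitable choice of the signs of the basis vectors.

We record one consequence of (3.2):

$$b>0\ \text{ and }\ p_+^Tw\ge\|p_+\|^2>0\quad\Longrightarrow\quad r_+\ge1\ \text{ and }\ q_+\ge\frac{\sigma}{(1+\sigma)r_+-1}, \tag{3.4}$$

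provided $\theta\ge\sigma$. Indeed, (3.1) gives $b/\nu\le(r_+-1)\omega/\theta\le(r_+-1)(1+\sigma)/\sigma$.

**Lemma 3.1.** *Let $(p_0,e_0)$ be aligned, and apply the updates (1.1), (1.2) with any steps such that $\sigma\le\theta_k\le1$. Then $g_k\ne0$ and $b_{k+1}\ge1$ for all $k$, and $b_k\to\infty$. There are $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k\le C$ such that*

$$2b_{k+1}\gamma_{k+1}\le(1+\varepsilon_k)\alpha_k,\qquad\gamma_{k+1}\le\gamma_k,\qquad\gamma_k\le C\gamma_0\exp(-2^k/C). \tag{3.5}$$

**Proof.** The gradients do not vanish, because $p_+^Te=\theta a>0$. The run has two phases.

*First phase.* Suppose $(p,e)$ is aligned. Then

$$\frac{p^Tw}{\|p\|^2}=\omega rq\ge\frac{\sigma(1+\sigma)r}{(1+\sigma)r-1}\ge\sigma\ge\frac12 . \tag{3.6}$$

Since $p_+=w-p$, this implies

$$\|p\|\le\|w\|/\sigma,\qquad\|p_+\|\le\|w\|. \tag{3.7}$$

Suppose also that $r\le1/(1-\sigma^2)$. Then the middle fraction in (3.6) is at least one. Hence $p^Tp_+\ge0$, and so $p_+^Tw\ge\|p_+\|^2$. As $t\theta r\ge1$,

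$$b\|p\|^2=(t\theta r-1)\|w\|^2+p^Tw\ge\|p\|^2. \tag{3.8}$$

Thus $b\ge1$. Since $w=\alpha Ae\ge0$, we obtain

$$e_+=w+be-p\ge w+(b-1)e\ge0,\qquad e_+\ge p_+. \tag{3.9}$$

By (3.4) the next pair is aligned. Also $a_+\le a(\omega\nu+b\theta)$ and $2\theta\le\omega$, so (3.2) gives

$$\frac{2b\gamma_+}{\alpha}\le\frac{b(2\nu+b)}{(\nu+b)^2}\le1.$$

We may therefore take $\varepsilon_k=0$, and $\gamma_+\le\gamma$ because $\alpha\le2\gamma$. Finally, by (3.1), (3.7), (3.8) and (2.3),

$$r_+\ge1+\sigma r(t\sigma r-1)\ge1-\sigma r+r^2\ge r+1-\sigma .$$

So there is a first index $m\le C$ with $r_m>1/(1-\sigma^2)$, and $(p_m,e_m)$ is aligned.

*Second phase.* For $k\ge m$ put $U_k=(2.24/\sigma)^{k-m}$ and $Z_k=t\sigma^4r_k/U_k^2$. We prove by induction that

$$e\ge0,\quad e\ge p,\quad r\ge1,\quad q\ge-\tfrac15,\quad\|p\|\le\frac U\sigma\|w\|,\quad\|p_+\|\le U\|w\|,\quad Z\ge7. \tag{3.10}$$

For $k=m$ this follows from (3.3), (3.7) and (2.3). Assume (3.10). By (3.1),

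$$b\|p\|^2\ge(t\sigma r-U)\|w\|^2\ge(Z-1)U^2\|w\|^2/\sigma^3 .$$

Consequently

$$b\ge Z-1\ge6,\qquad r_+-1\ge\frac{(Z-1)r}{\sigma^2},\qquad Z_+\ge\frac{Z(Z-1)}{2.24^2}\ge\frac{Z^2}{6}. \tag{3.11}$$

In particular (3.9) holds again. From $e\ge0$ and $e\ge p$ we have $q\le1$, so $\nu\ge-1$. Then (3.2) gives $q_+\ge-1/(b-1)\ge-1/5$.

It remains to bound $\|w_+\|$ from below, and here the signs prevent cancellation. Since $Aw\ge0$ and $w^TAw\ge\chi^2E$, (3.9) yields

$$\|w\|\,\|Ae_+\|\ge w^TAe_+\ge\chi(\chi+b-1)E .$$

Moreover

$$\frac{\nu+b}{\chi+b-1}=1+\frac{1-q}{\chi+b-1}\le1.24 .$$

Using $E_+=p_+^TAe_++b(\nu+b)E$, we obtain

$$\frac{\omega_+a_+}{\|w_+\|}=\frac{E_+}{\|Ae_+\|}\le\|p_+\|+1.24\,\frac{b\omega a}{\|w\|}.$$

Divide by $\|p_+\|$ and use (3.1):

$$\omega_+r_+\frac{\|p_+\|}{\|w_+\|}\le1+1.24\,(r_+-1)\frac{\omega}{\theta}U\le1.24\,r_+\frac{1+\sigma}{\sigma}U .$$

Hence $\|p_+\|\le1.24\,U\|w_+\|/\sigma$. It follows that $\|p_{k+2}\|\le\|w_+\|+\|p_+\|\le U_+\|w_+\|$, and the induction is complete.

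By (3.11), $Z_k\ge6(7/6)^{2^{k-m}}$, so $b_k\to\infty$. Since $a_+=b\theta a\,r_+/(r_+-1)$, (3.2) and (3.11) give

$$\frac{2b\gamma_+}{\alpha}\le\frac{r_+}{r_+-1}\cdot\frac{b^2}{(b-1)^2}\le\frac{Z(Z-1)}{(Z-2)^2}\le1+\frac5Z .$$

Take $\varepsilon_k=5/Z_k$. Then $\gamma_+\le2\gamma/Z$, and (3.5) follows. □

**Theorem 3.2.** *Let $t>1$ and $2\rho(1-\delta)\ge1+\sigma(t)$. Apply Algorithm 2.1 to $f(x)=\frac12x^TAx$, with $x_0\ne0$ and any trial steps $\tau_k\ge2\gamma_0=2\|g_0\|^2/(g_0^TAg_0)$. There is a constant $C$, depending only on $t$, for which the following hold.*

(i) *The sequence $\{x_k\}$ converges, and $\alpha_k\le C\gamma_0\exp(-2^k/C)$.*

(ii) *If $Av=\lambda v$ and $\gamma_0\lambda\le1$, then $|v^Tg_k-v^Tg_0|\le C\gamma_0\lambda\,|v^Tg_0|$ for all $k$.*

(iii) *If $g_0$ has nonzero components in more than $2\log_2\log(3\kappa)+C$ eigenspaces of $A$, then the limit is not stationary.*

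*In particular, suppose that $A$ has more than this number of distinct eigenvalues and that $\tau_k\equiv\tau\ge2/\lambda_{\min}(A)$. Then the method fails from every starting point outside a finite union of proper subspaces.*

**Proof.** We have $\hat\alpha_k=\Omega\gamma_k$. If $\gamma_k\le\gamma_0$, the trial step is rejected, so $\omega_k\in(\rho\Omega,\Omega]$ and $\theta_k\in[\sigma,1]$. If $\theta_0,\dots,\theta_k\in[\sigma,1]$, then $\gamma_{k+1}\le\gamma_0$ by Lemma 3.1, because $\gamma_{k+1}$ does not depend on later steps. By induction the lemma applies to the whole run. This gives the bound on $\alpha_k$.

Put $s_k=x_{k+1}-x_k$, $\zeta_0=0$ and $\zeta_k=b_k\alpha_k/\alpha_{k-1}$. By (1.1) and (3.5), for $k\ge1$,

$$s_k=-\alpha_kg_k-\zeta_ks_{k-1},\qquad0\le\zeta_k\le(1-\delta)(1+\varepsilon_{k-1}). \tag{3.12}$$

The gradients are bounded, $\sum\alpha_k<\infty$ and $\limsup\zeta_k<1$. Hence $\sum\|s_k\|<\infty$, which proves (i).

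By (3.12), $g_k=P_k(A)g_0$, where $P_{-1}=P_0=1$ and

$$P_{k+1}(z)=(1-\zeta_k)P_k(z)+\zeta_kP_{k-1}(z)-\alpha_kzP_k(z).$$

For complex $z$ let $N_k=\max\{|P_k(z)-1|,|P_{k-1}(z)-1|\}$. With $\varepsilon_{-1}=0$ we have

$$N_{k+1}\le(1+2\varepsilon_{k-1})N_k+\alpha_k|z|(1+N_k).$$

Since $\prod(1+2\varepsilon_k)\le C$, induction gives

$$|P_k(z)-1|\le C\Big(\prod_{j\ge0}(1+\alpha_j|z|)-1\Big). \tag{3.13}$$

As $\sum\alpha_j\le C\gamma_0$, this proves (ii).

Suppose now that $g_k\to0$ and that $g_0$ has nonzero components in $N$ eigenspaces. By (3.13) and Montel's theorem, a subsequence of $\{P_k\}$ converges to an entire function $P$. This function satisfies (3.13), has $P(0)=1$, and has at least $N$ zeros in $(0,\lambda_{\max}]$. Jensen's formula on the circle of radius $R\lambda_{\max}$, with $R=3\kappa$, gives

$$N\log R\le C+\sum_{j\ge0}\log\big(1+CR^2\exp(-2^j/C)\big).$$

Here we used $\gamma_0\lambda_{\max}\le\kappa$. At most $\log_2\log R+C$ indices have $CR^2\exp(-2^j/C)>1$. Each of them contributes at most $2\log R+C$, and the others contribute at most $C$ in total. Hence $N\le2\log_2\log R+C$, which proves (iii). □

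The theorem covers, for example, $t=1.3$, $\rho=0.97$, $\delta=10^{-4}$. Part (ii) says that components belonging to eigenvalues far below the Rayleigh quotient of $g_0$ hardly change during the entire run.

## 4 Nonconvergence of Algorithm 2.1 with random trial steps

We turn to general functions and to reduction factors such as $\rho=1/2$.

**Assumption 4.1.** *We have $\rho\le1/2$ and $2\delta<1-\sigma(t)$. The trial steps are independent and identically distributed on an interval $[\tau,\tau/\rho]$, with a density that is bounded above and bounded away from zero.*

For $t=1.3$, any $\delta\le0.035$ is allowed. Assumption 4.1 implies $[1,1+\sigma]\subset(\rho\Omega,\Omega)$.

Let Assumptions 2.2 and 4.1 hold, and let $\mathcal F_k$ be generated by $\tau_0,\dots,\tau_{k-1}$. The step $\alpha_k$ is the unique number $\tau_k\rho^j$ in $(\rho\hat\alpha_k,\hat\alpha_k]$. So, given $\mathcal F_k$, the density of $\omega_k$ on $(\rho\Omega,\Omega]$ lies between $1/C$ and $C$. By Lemma 2.3(i),

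$$\Pr(|\theta_k|\le\epsilon\mid\mathcal F_k)\le C\epsilon . \tag{4.1}$$

In particular, almost surely no gradient after $g_0$ vanishes. By Lemma 2.3(iii), $\liminf|\theta_k|=0$ almost surely.

In the next three lemmas the run may start from any pair $(x_0,d_0)$ with $g_0\ne0$ and $r_0\ge3/4$.

**Lemma 4.2.** *Let $f(x)=\frac12x^TAx$ with $A$ positive definite. From any such pair there is a choice of $\omega_k\in[1,1+\sigma]$ for which no gradient vanishes and $S_k\to\infty$.*

**Proof.** It suffices to reach an aligned pair. From there we take $\omega_k=1+\sigma$. Lemma 3.1 gives $|\beta_k|\to\infty$, and (2.4) gives $S_k\to\infty$.

Suppose first that the current search line passes through the origin, so that $p=\gamma Ae$. Choose the eigenbasis so that $p\ge0$; then also $e\ge0$. Take $\omega=1+\sigma$. We get $w=\omega p$, $p_+=\sigma p$, and

$$b=\omega\sigma(t\omega r-1)>0,$$

because $\omega r\ge9/8$. Thus $e_+\ge p_+\ge0$, and the next pair is aligned by (3.4).

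Now take $\omega_0=\omega_1=1$. By the previous paragraph we may assume that none of the first three search lines contains the origin. Then $r_1=r_2=1$ and $d_2^TAd_1=0$. The nonzero vector $\bar g=g_2+\gamma_2Ad_2$ is orthogonal to $d_1$ and $d_2$, and hence to $g_2$. For $\omega_2=\omega$, (2.2) reads

$$\beta_3\|g_2\|^2=\omega^2\big(1-t(\omega-1)\big)\big(\|\bar g\|^2+\|g_2\|^2\big)-\omega\|g_2\|^2 .$$

This is positive at $\omega=1$ and negative at $\omega=1+1/t<1+\sigma$. At a root we have $d_3=-g_3\ne0$, which gives an aligned pair. □

**Lemma 4.3.** *Let Assumptions 2.2 and 4.1 hold. Almost surely, for all large $k$,*

$$S_{k+1}\ge S_k^{3/2},\qquad|\beta_{k+1}|\ge S_k^{1/2}\ge4,\qquad\|d_{k+1}\|\ge\tfrac12|\beta_{k+1}|\,\|d_k\|,\qquad h_k\ge \exp(-k^2). \tag{4.2}$$

**Proof.** Put $T_k=\|d_k\|/\|g_k\|$, so that $r_k=c_kT_k$ and $S_k=c_k^3T_k$.

*Step 1: almost surely, if $\{S_k\}$ is bounded then $T_k\to\infty$.* Fix integers $S$ and $T$, and let $H=\nabla^2f(x^*)$. The set

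$$\mathcal K=\{(g,d):\|g\|=1,\ \|d\|\le T,\ -g^Td\ge3/4\}$$

is compact. For each of its points, Lemma 4.2 with $A=H$ supplies finitely many values of $\omega$, interior to $(\rho\Omega,\Omega)$, after which $S_j>S$.

The iteration and the numbers $S_j$ are invariant under the rescaling $x=x^*+\epsilon z$, $d=\epsilon d'$, when $f$ is replaced by

$$f_\epsilon(z)=\epsilon^{-2}\big(f(x^*+\epsilon z)-f(x^*)\big).$$

As $\epsilon\to0$, these functions tend to $\frac12z^THz$ in $C^2$ on compact sets. Finitely many steps with nonzero gradients depend continuously on the function, the initial pair and the values of $\omega$. So the inequality $S_j>S$ persists under small changes of all three.

Cover $\mathcal K$ by finitely many of the resulting neighborhoods, and use the lower bound on the conditional densities. We obtain $\epsilon_0,\pi_0>0$ such that

$$\Pr\big(\sup\nolimits_jS_j>S\mid\mathcal F_k\big)\ge\pi_0\qquad\text{whenever }T_k\le T\text{ and }\|g_k\|\le\epsilon_0 .$$

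By Lévy's zero-one law, the left side tends to zero almost surely on the event $\sup_jS_j\le S$. Also, $T_k\le T$ implies $\|g_k\|\le\frac43Th_k$, and $h_k\to0$. Hence on that event $T_k\le T$ occurs only finitely often. Since $S$ and $T$ were arbitrary, the claim follows.

*Step 2: $\{S_k\}$ is almost surely unbounded.* Consider a run with $\{S_k\}$ bounded, $T_k\to\infty$ and $\liminf|\theta_k|=0$. Then $c_k\to0$, so $\|g_{k+1}\|/\|g_k\|\to1$ by Lemma 2.3(ii). From (1.1) and $T_{k+1}\to\infty$,

$$T_{k+1}=(1+o(1))\,|\beta_{k+1}|\,T_k. \tag{4.3}$$

By (2.2), $r_{k+1}\le1+C|\beta_{k+1}|r_k$. Therefore $c_{k+1}\le1/T_{k+1}+Cc_k$. Using (4.3) and (2.4), we get

$$S_{k+1}\le o(1)+C|\beta_{k+1}|S_k\le o(1)+C|\theta_k|S_k^2 .$$

This shows first that $\liminf S_k=0$. Since $\theta_k$ is bounded, it then shows that $S_k\to0$. By (2.4), $\beta_k\to0$, and (4.3) contradicts $T_k\to\infty$. Together with Step 1, this proves the claim.

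*Step 3: a large $S_k$ keeps growing.* Suppose that $|\theta_k|S_k$ exceeds a sufficiently large constant. By (2.4), $\beta_{k+1}\theta_k<0$ and $|\beta_{k+1}|\ge|\theta_k|S_k/C$. By (2.2) and Lemma 2.3(ii),

$$a_{k+1}\ge|\beta_{k+1}\theta_k|\,a_k,\qquad\tfrac12\le\frac{\|d_{k+1}\|}{|\beta_{k+1}|\,\|d_k\|}\le2 .$$

Since $S_k=a_kh_k^2/\|g_k\|^4$, it follows that

$$h_{k+1}\ge\tfrac12|\theta_k|h_k,\qquad S_{k+1}\ge\theta_k^4S_k^2/C. \tag{4.4}$$

So if $S_k$ is large and $|\theta_k|\ge S_k^{-1/10}$, the first three assertions of (4.2) hold at the index $k$.

Start at the first index with $S_k\ge S$, which is finite almost surely by Step 2. By (4.1), the probability that $|\theta_j|\ge S_j^{-1/10}$ fails at this or some later index is at most

$$C\sum_{i\ge0}S^{-(3/2)^i/10}.$$

This tends to zero as $S\to\infty$. Hence, almost surely, (4.4) and the first three assertions hold for all large $k$.

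By (4.1) and the Borel-Cantelli lemma, $|\theta_k|\ge k^{-2}$ for all large $k$. The last assertion now follows from (4.4). □

Call a sequence *negligible* if it is $O(\exp(-\varrho^k))$ for some $\varrho>1$. By (4.2) and Lemma 2.3(ii), the sequences $1/|\beta_k|$, $1/\|d_k\|$ and $\hat\alpha_k$ are almost surely negligible. We show next that the search line freezes, and that it almost never freezes through the minimizer.

**Lemma 4.4.** *Let Assumptions 2.2 and 4.1 hold. Almost surely $\{x_k\}$ converges, and there is a unit vector $u$ such that, with $\Pi=I-uu^T$,*

$$\Pi d_k=\sum_{j>k}\frac{\Pi g_j}{\beta_{k+1}\cdots\beta_j}\qquad\text{for all large }k. \tag{4.5}$$

*If $f$ is analytic near $x^*$, then almost surely on the event $x_k\to x^*$ we have $\Pi g(x^*+\xi u)=0$ for all small real $\xi$.*

**Proof.** Let (4.2) hold for $k\ge k_0$, and put $B_k=\beta_{k_0+1}\cdots\beta_k$. By (1.1), $d_k/B_k$ has a limit $d_\infty$, and

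$$d_k-B_kd_\infty=\sum_{j>k}\frac{g_j}{\beta_{k+1}\cdots\beta_j}.$$

The right side is negligible, whereas $\|d_k\|\to\infty$. So $d_\infty\ne0$, and (4.5) holds with $u=d_\infty/\|d_\infty\|$.

It follows that $\Pi x_k$ converges, with negligible error. Since $h_k\to0$, we also have $u^Tg_k\to0$. Thus every cluster point of the bounded sequence $\{x_k\}$ is the minimizer of $f$ on one fixed line. Hence $\{x_k\}$ converges.

For the last assertion take $x^*=0$. Write $x\wedge y=xy^T-yx^T$ and $M_k=x_k\wedge d_k$. Then

$$M_{k+1}=\beta_{k+1}M_k-x_{k+1}\wedge g_{k+1}. \tag{4.6}$$

Let $x(\omega)$, $\beta(\omega)$ and $M(\omega)$ be the values that $x_{k+1}$, $\beta_{k+1}$ and $M_{k+1}$ would take if $\omega_k=\omega$. The set

$$J_k=\{\omega\in(\rho\Omega,\Omega]:\|M(\omega)\|\le\exp(-k^3)\}$$

is determined by $\mathcal F_k$. For each $k_1$, the event

$$\omega_k\in J_k\quad\text{and}\quad\Pr(\omega_k\in J_k\mid\mathcal F_k)\le\tfrac12\qquad\text{for all }k\ge k_1 \tag{4.7}$$

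has probability zero. Consider a run satisfying (4.2) in which $x_k\to0$ and $\psi(\xi)=u\wedge g(\xi u)$ does not vanish identically near zero. It suffices to show that this run satisfies (4.7) for some $k_1$.

We have $M_k/B_k=x_k\wedge(d_k/B_k)\to0$. Hence (4.6) gives

$$M_k=\sum_{j>k}\frac{x_j\wedge g_j}{\beta_{k+1}\cdots\beta_j}.$$

This is negligible, so $\omega_k\in J_k$ for all large $k$.

It remains to show that the measure of $J_k$ tends to zero. By analyticity, $\psi(\xi)=\xi^l(V+o(1))$ for some $l\ge1$ and $V\ne0$. Put $\xi_k=u^Tx_k$. The vectors $\Pi x_k$ and $\Pi x(\omega)$ are negligible, while $\|x_k\|\ge h_k/L\ge\exp(-k^2)/L$. Therefore every negligible sequence, and also $\exp(-k^3)$, is $o(|\xi_k|^{l+1})$.

With $H=\nabla^2f(0)$ we have $g_k=\xi_k(Hu+o(1))$. By Lemma 2.3(iii), uniformly in $\omega$,

$$u^Tx(\omega)=\xi_k(1-\omega+o(1)),\qquad g(x(\omega))-g_k=-\omega\xi_k(Hu+o(1)).$$

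Since $r_k\ge S_k\to\infty$, we deduce that

$$\beta(\omega)=-tr_k\big(\omega^2(\omega-1)+o(1)\big),\qquad x(\omega)\wedge g(x(\omega))=\xi_k^{l+1}\big((1-\omega)^{l+1}V+o(1)\big).$$

Fix $\epsilon>0$. By (4.6), every $\omega\in J_k$ with $|\omega-1|\ge\epsilon$ satisfies

$$\frac{|\omega-1|^l}{\omega^2}=(1+o(1))\,\frac{t\,r_k\|M_k\|}{|\xi_k|^{l+1}\|V\|}.$$

The last fraction does not depend on $\omega$. So the oscillation of the left side over these $\omega$ tends to zero. The left side is a fixed continuous function on $[\rho\Omega,\Omega]$ with finite level sets. Hence the measure of the set of these $\omega$ tends to zero. Since $\epsilon$ is arbitrary, the measure of $J_k$ tends to zero, and (4.7) follows. □

We can now prove the main result.

**Theorem 4.5.** *Let $t>1$, let Assumptions 2.2 and 4.1 hold, and let $f$ be real analytic. Run Algorithm 2.1 from any $x_0\ne x^*$.*

(i) *If $g(x)$ is a multiple of $g_0$ at every point $x$ of the line $x_0+Rg_0$, then the iterates converge to $x^*$.*

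(ii) *Otherwise, with probability one, the iterates converge to a point at which the gradient is not zero.*

*In both cases $\alpha_k\to0$ doubly exponentially, with probability one.*

**Proof.** The assertion about $\alpha_k$ was noted after Lemma 4.3. In case (i) the iterates stay on the line, so $\|g_k\|=h_k\to0$.

For (ii), take $x^*=0$. We first note that almost surely $\beta_k\ne0$ for all $k$. Indeed, $\beta_{k+1}$ is an analytic function of the step $\alpha$. As $\alpha\to\infty$, the first term of (1.2) is $O(\alpha^2)$, while strong convexity makes the second grow at least like $\alpha^3$. So the zeros of this function are isolated.

By Lemma 4.4 the iterates converge almost surely. Suppose the limit is $0$. Outside a null set, $\Pi g(\xi u)=0$ for small $\xi$, and hence for all $\xi$ by analyticity. Therefore

$$\|\Pi g(x)\|\le L\|\Pi x\|\qquad\text{for all }x. \tag{4.8}$$

Let $k$ be large and put $X_k=\sup_{j\ge k}\|\Pi x_j\|$. By (4.5), (4.2) and (4.8), $\|\Pi d_j\|\le LX_k$ for $j\ge k$. Since $x_j=-\sum_{i\ge j}\alpha_id_i$,

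$$X_k\le LX_k\sum_{i\ge k}\alpha_i .$$

The sum tends to zero. Hence $\Pi x_k=\Pi d_k=0$ for large $k$.

If these equalities hold at an index $k\ge1$, then $\Pi d_{k-1}=\Pi(d_k+g_k)/\beta_k=0$, and so $\Pi x_{k-1}=0$. Going backwards, we find that $x_0$ lies on the line $Ru$, along which the gradient is a multiple of $u$. This is case (i). So in case (ii) the limit is almost surely different from $x^*$, which is the only stationary point. □

For a quadratic, case (i) means that $g_0$ is an eigenvector of the Hessian. The theorem also applies, for instance, to $\ell_2$-regularized logistic regression. In its setting the hypothesis $\inf_k\alpha_k>0$ of [6] holds with probability zero.

The obstruction is local, as the next result shows.

**Corollary 4.6.** *Let $t>1$, let Assumption 4.1 hold, and let $f\in C^1(R^n)$. Let $x^*$ be a local minimizer near which $f$ is analytic, with $\lambda_{\min}(\nabla^2f(x^*))>3/\tau$. Suppose there is no unit vector $u$ such that $g(x^*+\xi u)$ is a multiple of $u$ for all small $\xi$. Then, from any $x_0\ne x^*$, Algorithm 2.1 reaches or converges to $x^*$ with probability zero.*

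**Proof.** The conditional law of $\alpha_k$ has no atoms, so almost surely $x^*$ is not reached in finitely many steps.

Multiply the remainder of the second-order Taylor expansion of $f$ at $x^*$ by a cutoff function with small support. This gives a function $\tilde f$ that satisfies Assumption 2.2 and equals $f$ on a ball around $x^*$.

Suppose $x_k\to x^*$. For large $k$, the points $x_k$, $x_k+\alpha_kd_k$ and $x_k+\alpha_kd_k/\rho$ lie in that ball. By convexity of $\tilde f$, the search for $\tilde f$ then returns the same step $\alpha_k$. So, from some index $k_1$ on, the run is the run for $\tilde f$ from $(x_{k_1},d_{k_1})$ with the same trial steps. For each fixed $k_1$, Lemma 4.4 shows that the latter converges to $x^*$ with conditional probability zero. □

## 5 Convergence of the truncated method

The truncation used in [7] removes the failure, with no change in the line search.

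**Theorem 5.1.** *Let $t>1$, let Assumption 2.2 hold, and use (1.3) in Step 3 of Algorithm 2.1. If $2\rho(1-\delta)>1$, the iterates reach or converge to $x^*$ from every starting point. Under Assumption 4.1 the same holds with probability one.*

**Proof.** Consider an infinite run. By Lemma 2.3(iii), $g_{k+1}^Td_k>0$ for all large $k$ in the first case. In the second case this holds for infinitely many $k$, almost surely.

Suppose that $x_k\not\to x^*$. Since $f(x_k)$ decreases, $\|g_k\|$ is bounded above and bounded away from zero. We allow $C$ to depend on these bounds. As $h_k\to0$ and $r_k\ge3/4$, we have $\|d_k\|=a_k/h_k\to\infty$.

Let $g_{k+1}^Td_k>0$. The lower bound in (1.3) gives

$$a_{k+1}=\|g_{k+1}\|^2-\bar\beta_{k+1}g_{k+1}^Td_k\le\|g_{k+1}\|^2+\frac{\|g_{k+1}\|}{\min\{\eta,\|g_k\|\}}\le C .$$

Using $|\bar\beta_{k+2}|\le|\beta_{k+2}|$ and (2.4), we get

$$|\bar\beta_{k+2}|\,\|d_{k+1}\|\le C\big(h_{k+1}+a_{k+1}h_{k+1}^2\big)\|d_{k+1}\|=C\big(a_{k+1}+a_{k+1}^2h_{k+1}\big)\le C.$$

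Thus $\|d_{k+2}\|\le C$ for infinitely many $k$, which is a contradiction. □

## 6 Conclusion

Truncation is usually seen as a protection against nonconvex examples. For the DPRP method with Armijo backtracking it decides the outcome already for strongly convex functions. In case (ii) of Theorem 4.5, the minimizer is found with probability one when (1.3) is used, and with probability zero when it is not. The cause is the second term of (1.2). It secures sufficient descent, but it makes $d_{k+1}$ quadratic in $d_k$, so the directions grow doubly exponentially and stop turning.

Our results require $t>1$ and trial steps long enough for backtracking to occur. They do not cover a fixed trial step with $\rho=1/2$. In the random setting we give no bound on the time at which jamming begins, so a run with a positive stopping tolerance may end before it.
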